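# Learning Exponential Families in High Dimensions: Sharp Convexity, Burn-In and Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kakade, Shamir, Sridharan and Tewari showed that the log loss of an exponential family is nearly quadratic in a Fisher ball whose radius depends on all of its standardized moments. We replace their lower bound by the best possible one, which holds at every distance and needs only the skewness at the optimum. It gives the exact worst-case Fisher risk and burn-in threshold of $L_1$ regularization. For Gaussian graphs and bounded spin systems we prove a stronger, coordinatewise bound. Without any incoherence condition, the burn-in then falls from $s\log p$ samples to $\rho^2\log p$, where $s$ is the sparsity and $\rho$ is the spectral radius of the graph. We show that the graphical lasso can lose its rate below this threshold. Finally, we bound the support size of the $L_1$ solution in general families, answering a question of the same authors.

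## 1 Introduction

Many high-dimensional models, including Gaussian graphs and Ising models, are exponential families with a sparse parameter. The natural estimator is the $L_1$-regularized likelihood. Its accuracy depends on how quickly the log loss grows away from the optimal parameter.

Kakade, Shamir, Sridharan and Tewari [1] gave a general bound on this growth. Suppose that the $k$-th standardized moment (or cumulant) is at most $\frac12k!\alpha^{k-2}$ in absolute value for every $k\ge3$. Their main theorem says that at Fisher distance $r\le 1/(4\alpha)$ from the optimum, the excess loss lies between $r^2/4$ and $3r^2/4$. The lower bound yields the rate $s\log p/n$ after a "burn-in" number of samples.

This leaves three questions. How many moments are really needed? Can the rate hold when $n\ll s$, so that the estimator lies outside the Fisher ball? And, as asked in [1], is the $L_1$ solution itself sparse?

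**Our Contributions and Related Work.** We first show that, among all exponential families with a given skewness bound at the optimum, a Bernoulli family has the smallest loss and the smallest radial derivative at every Fisher distance (Theorem 3.2). This determines the worst-case Fisher risk and the burn-in threshold exactly (Theorem 4.2).

The closest later bounds use self-concordance [2, 3, 4], which controls the third derivative along the whole segment leading to the estimator. Ours uses it at one endpoint. The interpolation method in the proof is classical, and the inequality for the loss is an instance of Markov–Krein theory [5]; see [6] for related extremal problems on tilted means. The exact risk comes from the inequality for the derivative. A burn-in of *order* $s\log p$ is not new, since it follows from [1] by the localization arguments of [7, 8].

Our second result goes below $s\log p$ for graphical models. Without incoherence, the analyses of the graphical lasso by Rothman et al. [8] and by Janková and van de Geer [9] require at least as many samples as edges. Sample sizes of order $d^2\log p$, where $d$ is the maximum degree, were known under irrepresentability [10], or with a nonconvex penalty and a spectral constraint [11]. For the penalized Ising likelihood, [12] assumes $n\gtrsim s^2\log p$, although nodewise estimators need far fewer samples [13].

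We prove that $n\gtrsim\rho^2\log p$ suffices for the unmodified estimator, where $\rho\le d+1$ (Theorems 3.4 and 4.3). For a chain on $q$ nodes, this is $\log q$ samples in place of $q\log q$. We also construct well-conditioned Gaussian graphs for which this threshold is necessary (Theorem 4.4).

Our last result is that the $L_1$ solution has $O(s)$ nonzero coordinates, with the same dependence on eigenvalues as in linear regression [14] (Theorem 4.6). Huang and Zhang [15] bound the support size for convex losses under conditions on the Hessian in a neighborhood of the target. Our conditions concern only the distribution at the optimum.

## 2 The Setting

We observe $n$ independent copies of $t\in\mathbb R^p$ from a distribution $D$, which need not belong to the model
$$P_\theta(dt)=\exp\{\langle\theta,t\rangle-\log Z(\theta)\}\,h(dt),\qquad \Theta=\{\theta:Z(\theta)<\infty\}.$$
Up to a constant, the log loss is $\mathcal L(\theta)=\log Z(\theta)-\langle\theta,\mathbb E_Dt\rangle$. As in [1], we assume it has a minimizer $\theta^\star$ in the interior of $\Theta$. Write $\mathbb E_\star$ for expectation under $P_\star=P_{\theta^\star}$. Optimality gives $\mathbb E_Dt=\mathbb E_\star t=:\mu^\star$.

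For a direction $\Delta$, put $z_\Delta=\langle\Delta,t-\mu^\star\rangle$. The Fisher norm and the excess loss are
$$\|\Delta\|_{\mathcal F}^2=\mathbb E_\star z_\Delta^2,\qquad \Lambda(\Delta)=\mathcal L(\theta^\star+\Delta)-\mathcal L(\theta^\star)=\log\mathbb E_\star e^{z_\Delta}.$$
For $\theta^\star+\Delta\in\Theta$, let $J(\Delta)$ be the left derivative of $u\mapsto\Lambda(u\Delta)$ at $u=1$. Convexity gives $0\le\Lambda\le J$. At interior points, $J$ is the symmetrized Kullback–Leibler divergence between $P_\star$ and $P_{\theta^\star+\Delta}$.

Proofs are deferred to the appendix.

## 3 Sharp (Almost) Strong Convexity

### 3.1 Skewness and Analytic Moments

**Definition 3.1.** The family has *skewness bound* $\gamma\ge0$ on a cone $\mathcal V$ of directions if $\mathbb E_\star z_v^3\ge-\gamma\|v\|_{\mathcal F}^3$ for all $v\in\mathcal V$. We set
$$a=\frac{\gamma+\sqrt{\gamma^2+4}}2\in[1,1+\gamma],\qquad b=\frac1a,\qquad \psi(r)=\log\frac{ae^{br}+be^{-ar}}{a+b}.$$

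Thus $\psi$ is the cumulant generating function of the variable $B$ that equals $b$ with probability $a/(a+b)$ and $-a$ otherwise. The first three moments of $B$ are $0$, $1$ and $-\gamma$.

Following [1], we call $\alpha$ an *analytic standardized moment* on $\mathcal V$ if $|\mathbb E_\star z_v^k|\le\frac12k!\alpha^{k-2}\|v\|_{\mathcal F}^k$ for all $k\ge3$ and $v\in\mathcal V$. An *analytic standardized cumulant* is defined likewise. In either case, the condition for $k=3$ gives the skewness bound $\gamma=3\alpha$.

### 3.2 Examples

#### 3.2.1 Symmetric and Log-Concave Families

If $P_\star$ is symmetric about its mean, then $\gamma=0$, however large $\alpha$ is. If $P_\star$ is log-concave, then $\gamma=2$ is valid in every dimension [16].

#### 3.2.2 Gaussian Graphs

Here $t=-\frac12YY^\top$ with $Y\in\mathbb R^q$, and $\theta$ ranges over symmetric positive definite matrices. Supports and the norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ refer to all $p=q^2$ entries. We set
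$$\kappa_0=\frac1{2\|\theta^\star\|_{\rm op}}.$$

#### 3.2.3 Spin Systems

Here $x\in[-1,1]^q$ and $t=(x_ix_j)_{i<j}$. The base measure is a product of probability measures $h_i$, each of variance at least $\nu>0$. The Ising model has $h_i$ uniform on $\{\pm1\}$. We view $\theta^\star$ as a symmetric matrix with zero diagonal and set
$$\beta=\max_i\sum_j|\theta^\star_{ij}|,\qquad \kappa_0=\frac{\nu^2}{2\pi}e^{-18\beta-8\sqrt\beta}.$$
No high-temperature condition is imposed on $\beta$.

We call the last two examples the *pairwise families*. For them, $S$ is the support of $\theta^\star$, and $\rho$ is the spectral radius of the symmetric $0/1$ matrix with that support. If the graph has maximum degree $d$, then $\rho\le d+1$. For a forest, $\rho\le1+2\sqrt d$.

### 3.3 Almost Strong Convexity

**Theorem 3.2 (Sharp Almost Strong Convexity).** *Suppose the family has skewness bound $\gamma$ on $\mathcal V$. Let $\Delta\in\mathcal V$ with $\theta^\star+\Delta\in\Theta$, and put $r=\|\Delta\|_{\mathcal F}$. Then*
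$$\Lambda(\Delta)\ge\psi(r)\ge\frac{r^2}{2+ar},\qquad J(\Delta)\ge r\psi'(r)\ge\frac{r^2}{1+ar}.$$
*When $P_\star$ is the law of $B$, the first inequality in each chain is an equality for every $\Delta\ge0$. If $\gamma\ge\sqrt3$, this family has analytic standardized moment $\gamma/3$.*

By the last sentence, when $\alpha\ge1/\sqrt3$, all the moment conditions of [1] together give no better lower bound than the third moment alone.

The theorem also implies that
$$\Lambda(\Delta)\ge r^2/4\quad\text{whenever}\quad r\le2/a\ \text{ or }\ \Lambda(\Delta)\le1/a^2. \tag{1}$$
For $\alpha\ge1/5$ we have $a\le1+3\alpha\le8\alpha$, so (1) contains the lower bound of [1, Theorem 3.4]. This covers every analytic moment, since kurtosis is at least one and hence $\alpha^2\ge1/12$. An analytic cumulant can be smaller, and in that case finitely many cumulants suffice.

**Proposition 3.3.** *Let $r=\|\Delta\|_{\mathcal F}$ satisfy $\alpha r\le1/4$, and let $K\ge6r^2+5$ be odd. If the standardized cumulants of $z_\Delta$ satisfy $|c_k|\le\frac12k!\alpha^{k-2}$ for $3\le k\le K$, then $\Lambda(\Delta)\ge r^2/4$.*

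We do not improve the upper bound of [1]. It requires control of the whole tail, and it is not needed for our risk bounds.

The function $\psi$ is asymptotically linear, so Theorem 3.2 gives quadratic growth only while the total loss is bounded. In pairwise families, each coordinate has its own quadratic range.

**Theorem 3.4 (Coordinatewise Almost Strong Convexity).** *In a pairwise family, let $u$ be supported on $S$ (and symmetric in the Gaussian case), with $\|u\|_\infty\le\kappa_0/(2\rho)$. Then for every $\Delta$,*
$$\Lambda(\Delta)\ge\langle u,\Delta\rangle-\|u\|_2^2/\kappa_0^2. \tag{2}$$
*Consequently,*
$$\Lambda(\Delta)\ge\frac14\sum_{e\in S}\min\Big\{\kappa_0^2\Delta_e^2,\ \frac{\kappa_0|\Delta_e|}{\rho}\Big\}.$$

There is no restriction on the size of $\Delta$ or on its entries outside $S$. The proof constructs a distribution close to $P_\star$ that shifts the means of the statistics in $S$ and leaves all the other means unchanged.

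## 4 Sparsity

Let $\theta^\star$ have support $S$ of size $s\ge1$, and from now on take
$$\mathcal V=\{v:\|v_{S^c}\|_1\le3\|v_S\|_1\}.$$

**Assumption 4.1 (Restricted Fisher Eigenvalue [1, 14]).** There is $\kappa>0$ such that $\|v\|_{\mathcal F}\ge\kappa\|v_S\|_2$ for all $v\in\mathcal V$.

### 4.1 Fisher Risk

Let $\xi=\widehat{\mathbb E}t-\mu^\star$ be the error of the sample mean. The $L_1$-regularized estimator is $\hat\theta=\theta^\star+\hat\Delta$, where $\hat\Delta$ is any minimizer of
$$\Phi(\Delta)=\Lambda(\Delta)-\langle\xi,\Delta\rangle+\lambda\big(\|\theta^\star+\Delta\|_1-\|\theta^\star\|_1\big).$$
As in [1], the theorems are deterministic. We call a vector $\xi$ *admissible* if $\|\xi\|_\infty\le\lambda/2$.

**Theorem 4.2 (Risk).** *Suppose that Assumption 4.1 holds, the family has skewness bound $\gamma$ on $\mathcal V$, and $\xi$ is admissible. Put $\varepsilon=3\lambda\sqrt s/(2\kappa)$.*

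1. *If $a\varepsilon<1$, then*
$$\|\hat\Delta\|_{\mathcal F}\le R(\varepsilon):=\frac1{a+b}\log\frac{1+b\varepsilon}{1-a\varepsilon}\le\frac{\varepsilon}{1-a\varepsilon},$$
$$\Lambda(\hat\Delta)\le J(\hat\Delta)\le\varepsilon R(\varepsilon),\qquad\|\hat\Delta\|_1\le\frac{4\sqrt s}{\kappa}R(\varepsilon).$$
2. *If instead $\lambda\|\theta^\star\|_1\le8/(9a^2)$, the three risk bounds hold with $3\varepsilon$ in place of $R(\varepsilon)$.*
3. *The Fisher bound and the threshold in part 1 are exact for all $s,\kappa,\gamma,\lambda$. If $a\varepsilon<1$, some family and admissible $\xi$ give $\|\hat\Delta\|_{\mathcal F}=R(\varepsilon)$. If $a\varepsilon\ge1$, the loss can be arbitrarily large. If $a\varepsilon>3$, it can be arbitrarily large for all admissible $\xi$ simultaneously.*

For comparison, [1, Theorem 4.2] gives $\|\hat\Delta\|_{\mathcal F}\le4\varepsilon$ when $\lambda\|\theta^\star\|_1\le1/(100\alpha^2)$. Part 3 shows that a burn-in independent of both $s$ and $\|\theta^\star\|_1$ needs more structure. Theorem 3.4 provides it.

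**Theorem 4.3 (Risk in Pairwise Families).** *In a pairwise family, suppose that $\xi$ is admissible and $\lambda\le\kappa_0/(6\rho)$. Then*
$$\Lambda(\hat\Delta)\le J(\hat\Delta)\le\frac{9s\lambda^2}{\kappa_0^2},\qquad\|\hat\Delta\|_1\le\frac{24s\lambda}{\kappa_0^2}.$$

These bounds have the same form as those of [1], but $s\lambda^2$ may now be arbitrarily large, and Assumption 4.1 is not required. We do not claim a Fisher-norm bound in this regime. The next result shows that the condition $\lambda\lesssim1/\rho$ cannot be relaxed.

**Theorem 4.4 (Necessity of the Burn-In).** *Let $d=(8^{j+1}-1)/7$ with $j\ge6$, and let $q$ be a multiple of $d$. There is a precision matrix $\theta^\star$ with spectrum in $[\frac12,\frac32]$, $\rho=d$ and $s=qd$, such that for every $\lambda\ge8/d$ and every admissible $\xi$,*
$$\Lambda(\hat\Delta)\ge\frac{s}{1728\,d^{3/2}},\qquad\|\hat\Delta\|_1\ge\frac{s}{144\sqrt d}.$$

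For this matrix, Theorem 4.3 applies when $\lambda\le1/(18d)$. At $\lambda=8/d$, both of its bounds fail by a factor of order $\sqrt d$. Both theorems also hold, with the same proofs, when the diagonal is not penalized.

**Corollary 4.5.** *Suppose that $\mathbb E_De^{u(t_i-\mu_i^\star)}\le e^{\sigma^2u^2/2}$ for all $i$ and $|u|\le1/\sigma$. Let $\ell=\log(2p/\delta)\le n/2$ and $\lambda=\sigma\sqrt{8\ell/n}$. With probability at least $1-\delta$:*

1. *Under Assumption 4.1 and skewness bound $\gamma$, if $n\ge72a^2\sigma^2s\ell/\kappa^2$, then $\Lambda(\hat\Delta)\le36\sigma^2s\ell/(\kappa^2n)$.*
2. *In a pairwise family, if $n\ge288\sigma^2\rho^2\ell/\kappa_0^2$, then $\Lambda(\hat\Delta)\le72\sigma^2s\ell/(\kappa_0^2n)$.*

The tail condition holds with $\sigma=1$ for spins. For Gaussian data it holds with $\sigma$ a constant multiple of $\max_i\mathbb EY_i^2$.

With this choice of $\lambda$, Theorem 4.4 shows that the graphical lasso misses the $L_1$ rate $s\lambda$ throughout $d\log q\ll n\le cd^2\log q$. It also misses the loss rate $s\lambda^2$ in the part of this range where $n\gg d^{3/2}\log q$. These lower bounds concern this estimator and are not minimax bounds.

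### 4.2 Approximate Model Selection

In [1], a sparse model is obtained by thresholding $\hat\theta$ and refitting. We show that $\hat\theta$ is already sparse. As in linear regression, the bound involves the upper sparse eigenvalue
$$\phi(m)=\max\{\|v\|_{\mathcal F}^2:\ \|v\|_2=1,\ |\mathrm{supp}\,v|\le m\}.$$

**Theorem 4.6 (Sparsity).** *Suppose that Assumption 4.1 holds, $\xi$ is admissible, and $\alpha\ge1$ is an analytic standardized moment or cumulant on $\mathcal V$. If $\varepsilon\le1/(16\alpha)$, then every integer $m$ with $1\le m\le|\mathrm{supp}\,\hat\theta|$ satisfies*
$$m\le25\,\frac{\phi(m)}{\kappa^2}\,s.$$
*If instead the burn-in condition $\lambda\|\theta^\star\|_1\le1/(100\alpha^2)$ of [1] holds, the same is true with $405$ in place of $25$.*

Hence $|\mathrm{supp}\,\hat\theta|<m$ for any $m$ that violates the inequality. In particular, in the first case $|\mathrm{supp}\,\hat\theta|\le25\phi(p)s/\kappa^2$.

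## 5 Appendix

### 5.1 Proofs for Section 3

**Proof of Theorem 3.2.** The case $r=0$ is trivial. Otherwise let $X=z_\Delta/r$ and $\Gamma(u)=\log\mathbb E_\star e^{uX}$. The function $\Gamma$ is continuous on $[0,r]$ and differentiable on $(0,r)$. We show that $\Gamma'\ge\psi'$ on $(0,r)$.

Fix $u\in(0,r)$ and let $c=\psi'(u)$, so that $c<b$. Put $g(x)=e^{ux}$ and $f(x)=(x-c)g(x)$. The choice of $c$ gives $\mathbb Ef(B)=0$.

All derivatives of $g$ are positive, so all its divided differences are positive, including those with repeated nodes. By Leibniz's rule, for any $x_1,\dots,x_k$ with $k\ge1$,
$$f[b,x_1,\dots,x_k]=(b-c)\,g[b,x_1,\dots,x_k]+g[x_1,\dots,x_k]>0.$$
Let $H$ be the cubic that matches $f$ and $f'$ at $b$ and $-a$. Its leading coefficient $f[b,b,-a,-a]$ is positive, and for all $x$,
$$f(x)-H(x)=f[b,b,-a,-a,x]\,(x-b)^2(x+a)^2\ge0.$$
The variables $X$ and $B$ have the same first two moments, and $\mathbb EX^3\ge\mathbb EB^3$. Therefore
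$$\mathbb Ef(X)\ge\mathbb EH(X)\ge\mathbb EH(B)=\mathbb Ef(B)=0,$$
which says that $\Gamma'(u)\ge\psi'(u)$. Integrating gives $\Lambda(\Delta)\ge\psi(r)$. Letting $u\uparrow r$ gives $J(\Delta)\ge r\psi'(r)$.

For the explicit bounds, note that
$$\psi'(r)=\frac{1-e^{-(a+b)r}}{a+be^{-(a+b)r}}$$
increases from $0$ to $b$ on $[0,\infty)$. Its inverse is the function $R$ of Theorem 4.2, and
$$R(x)=\int_0^x\frac{dy}{(1+by)(1-ay)}\le-\frac{\log(1-ax)}a\le\frac x{1-ax}. \tag{3}$$
Thus $\psi'(r)\ge(1-e^{-ar})/a\ge r/(1+ar)$, and so $\psi(r)\ge(e^{-ar}-1+ar)/a^2$. The inequality $e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$ now gives $\psi(r)\ge r^2/(2+ar)$.

The equality case is immediate. For the last claim, let $\alpha=\gamma/3\ge1/\sqrt3$ and $m_k=\mathbb EB^k$. The bound $|m_k|\le\frac12k!\alpha^{k-2}$ holds for $k=2,3$. Since $B^2=1-\gamma B$, induction gives, for $k\ge2$,
$$|m_{k+2}|\le3\alpha|m_{k+1}|+|m_k|\le\tfrac12k!\,\alpha^k\big(3(k+1)+3\big)\le\tfrac12(k+2)!\,\alpha^k.\qquad\square$$

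**Proof of Proposition 3.3.** Assume $r>0$, and let $X=z_\Delta/r$. Put $g(w)=\exp\big(\sum_{k=2}^Kc_kw^k/k!\big)$, where $c_2=1$. Its Taylor polynomial of degree $K$ is $T(w)=\sum_{k\le K}\mathbb EX^k\,w^k/k!$. Since $K$ is odd, $e^x$ dominates its Taylor polynomial of degree $K$ on all of $\mathbb R$. Hence $e^{\Lambda(\Delta)}\ge T(r)$.

The Taylor coefficients of $g$ are bounded in absolute value by those of $G(w)=\exp\{w^2/(2(1-\alpha w))\}$. Also $G(2r)\le e^{4r^2}$. Using $K+1\ge6r^2+6$ and $e^4<64$,
$$|g(r)-T(r)|\le2^{-K-1}\big(G(2r)-1\big)\le2^{-K-1}\cdot4r^2e^{4r^2}\le r^2/16.$$
Finally, $\log g(r)\ge\frac{r^2}2\big(1-\sum_{k\ge1}4^{-k}\big)=r^2/3$. So $e^{\Lambda(\Delta)}\ge e^{r^2/3}-r^2/16\ge e^{r^2/4}$. $\square$

**Proof of Theorem 3.4.** The Donsker–Varadhan inequality states that $\Lambda(\Delta)\ge\mathbb E_Qz_\Delta-\mathrm{KL}(Q\|P_\star)$. To prove (2), it therefore suffices to construct a distribution $Q$ with
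$$\mathbb E_Qt=\mu^\star+u,\qquad\mathrm{KL}(Q\|P_\star)\le\|u\|_2^2/\kappa_0^2. \tag{4}$$
The second claim then follows by taking $u_e=\mathrm{sign}(\Delta_e)\min\{\kappa_0^2|\Delta_e|/2,\ \kappa_0/(2\rho)\}$.

We use two facts. First, a symmetric matrix supported on $S$ has operator norm at most $\rho$ times its largest absolute entry. Second, for symmetric $E$ with $\|E\|_{\rm op}\le\frac12$,
$$\mathrm{KL}\big(N(0,I+E)\,\|\,N(0,I)\big)=\tfrac12\big(\mathrm{tr}E-\log\det(I+E)\big)\le\tfrac12\mathrm{tr}E^2, \tag{5}$$
because $x-\log(1+x)\le x^2$ for $x\ge-\frac12$.

*Gaussian graphs.* Take $Q=N(0,(\theta^\star)^{-1}-2u)$ and $E=-2(\theta^\star)^{1/2}u(\theta^\star)^{1/2}$. Then $\|E\|_{\rm op}\le\rho\|u\|_\infty/\kappa_0\le\frac12$, so $Q$ is well defined, and it has the required mean. Since $\mathrm{tr}E^2\le\|u\|_2^2/\kappa_0^2$, (5) gives (4).

*Spin systems, step 1: a mixture of products.* We use the Hubbard–Stratonovich transform, as in [17]. The matrix $A=\theta^\star+\beta I$ is positive semidefinite. Draw $x\sim P_\star$ and an independent $g\sim N(0,I)$, and set $w=A^{1/2}x+g$ and $y=A^{1/2}w$. The joint density of $(x,w)$ is proportional to
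$$\exp\{\langle y,x\rangle-\beta\|x\|_2^2/2-\|w\|_2^2/2\}.$$
Given $w$, the $x_i$ are therefore independent, and the density of $x_i$ with respect to $h_i$ is at least $e^{-2|y_i|-\beta/2}$. Since $y=Ax+A^{1/2}g$, we have $\mathbb E|y_i|\le2\beta+\sqrt\beta$.

*Step 2: extracting independent signs.* Let $x'$ be a conditionally independent copy of $x$ given $w$. Put $m_i=(x_i+x_i')/2$ and $\eta_i=|x_i-x_i'|/2$. Let $\omega$ be uniform on $\{\pm1\}^q$ and independent of everything else. Then $m_i+\eta_i\omega_i$ is a uniform choice between $x_i$ and $x_i'$, made independently for each $i$. So $(m_i+\eta_i\omega_i)_i$ has law $P_\star$.

Since $\eta_i\ge(x_i-x_i')^2/4$, the density bound gives $\mathbb E[\eta_i\mid w]\ge\frac\nu2e^{-4|y_i|-\beta}$. By conditional independence and Jensen's inequality, for $i\ne j$,
$$\mathbb E\eta_i\eta_j\ge\frac{\nu^2}4e^{-2\beta-8(2\beta+\sqrt\beta)}=\frac{\pi\kappa_0}2.$$

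*Step 3: correlating the signs.* We use the sine device familiar from Krivine's rounding. Define a symmetric matrix $E$ with zero diagonal by
$$E_{ij}=\sin\Big(\frac{\pi u_{ij}}{2\,\mathbb E\eta_i\eta_j}\Big).$$
The argument of the sine has absolute value at most $|u_{ij}|/\kappa_0\le1/(2\rho)\le\frac12$. Hence $\|E\|_{\rm op}\le\frac12$ and $\frac12\mathrm{tr}E^2\le\|u\|_2^2/\kappa_0^2$.

Let $\omega'$ be the sign vector of an independent $N(0,I+E)$ vector, and let $Q$ be the law of $(m_i+\eta_i\omega_i')_i$. The signs have mean zero, and Sheppard's formula gives $\mathbb E\omega_i'\omega_j'=\frac2\pi\arcsin E_{ij}$. Thus, for every $i<j$,
$$\mathbb E_Qx_ix_j-\mathbb E_\star x_ix_j=\mathbb E\eta_i\eta_j\cdot\mathbb E\omega_i'\omega_j'=u_{ij}.$$
The laws $Q$ and $P_\star$ arise by applying the same Markov kernel to $N(0,I+E)$ and to $N(0,I)$. Data processing and (5) give (4). $\square$

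### 5.2 Proofs for Section 4

#### 5.2.1 Proofs of Theorems 4.2 and 4.3 and Corollary 4.5

The following basic inequality is standard; see [15, Lemma 1]. The proof given here allows $\hat\theta$ to lie on the boundary of $\Theta$.

**Lemma 5.1.** *If $\xi$ is admissible, then $\Phi(\Delta)\ge-\frac{3\lambda}2\|\Delta_S\|_1$ for all $\Delta$, and*
$$J(\hat\Delta)\le\min\Big\{\tfrac{3\lambda}2\|\hat\Delta_S\|_1-\tfrac\lambda2\|\hat\Delta_{S^c}\|_1,\ \tfrac{3\lambda}2\|\theta^\star\|_1\Big\}.$$
*In particular, $\hat\Delta\in\mathcal V$ and $\|\hat\Delta\|_1\le4\|\hat\Delta_S\|_1$.*

*Proof.* The function $\Pi=\Phi-\Lambda$, consisting of the noise and penalty terms, is convex and vanishes at $0$. By Hölder's inequality and the triangle inequality, $-\Pi(\Delta)$ is at most the displayed minimum evaluated at $\Delta$. As $\Lambda\ge0$, the first claim follows.

The left derivative of $u\mapsto\Phi(u\hat\Delta)$ at $1$ is nonpositive by optimality. By convexity of $\Pi$, it is at least $J(\hat\Delta)+\Pi(\hat\Delta)$. This gives the second claim. The rest follows from $J\ge0$. $\square$

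**Proof of Theorem 4.2.** Put $r=\|\hat\Delta\|_{\mathcal F}$. Theorem 3.2, Lemma 5.1 and Assumption 4.1 give
$$r\psi'(r)\le J(\hat\Delta)\le\tfrac{3\lambda}2\sqrt s\,\|\hat\Delta_S\|_2\le\varepsilon r,\qquad\|\hat\Delta\|_1\le4\sqrt s\,r/\kappa.$$
So $\psi'(r)\le\varepsilon$, and part 1 follows from (3).

For part 2, Lemma 5.1 gives $r^2/(1+ar)\le4/(3a^2)$, which forces $ar\le2$. Then $r/3\le\psi'(r)\le\varepsilon$.

For part 3, let $p=s$ and $e=\mathbf 1/\sqrt s$. Let $P_\star$ be the law of $\kappa(Be+g)$, where $g$ is an independent standard Gaussian on $e^\perp$. Choose $\theta^\star=-M\mathbf 1$ with $M>0$, and take $h(dt)=e^{-\langle\theta^\star,t\rangle}P_\star(dt)$. The Fisher matrix is $\kappa^2I$, the skewness bound $\gamma$ holds in all directions, and
$$\Lambda(\Delta)=\psi(\kappa\langle e,\Delta\rangle)+\tfrac12\kappa^2\|\Delta-\langle e,\Delta\rangle e\|_2^2.$$

Take $\xi=\frac\lambda2\mathbf 1$. By strict convexity and permutation symmetry, $\hat\Delta=ue/\kappa$ for some real $u$. For $u\le\kappa M\sqrt s$ we have $\Phi(ue/\kappa)=\psi(u)-\varepsilon u$.

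If $a\varepsilon<1$ and $M$ is large, the minimizer is $u=R(\varepsilon)$. If $a\varepsilon\ge1$, this function is strictly decreasing, so $u\ge\kappa M\sqrt s$. The loss $\psi(u)$ then tends to infinity with $M$.

Finally, let $\xi$ be any admissible vector. Lemma 5.1 and the bound $\psi(u)\le bu$ for $u\ge0$ give
$$-\varepsilon r\le\Phi(\hat\Delta)\le\Phi(M\mathbf 1)\le\kappa M\sqrt s\,(b-\varepsilon/3).$$
If $a\varepsilon>3$, then $r$ tends to infinity with $M$, uniformly in $\xi$. So does $\Lambda(\hat\Delta)\ge\psi(r)$. $\square$

**Proof of Theorem 4.3.** Apply (2) with $u=3\lambda\,\mathrm{sign}(\hat\Delta_S)$. Together with Lemma 5.1, this gives
$$3\lambda\|\hat\Delta_S\|_1-\frac{9s\lambda^2}{\kappa_0^2}\le\Lambda(\hat\Delta)\le J(\hat\Delta)\le\frac{3\lambda}2\|\hat\Delta_S\|_1.$$
Hence $\|\hat\Delta_S\|_1\le6s\lambda/\kappa_0^2$, and both bounds follow. $\square$

**Proof of Corollary 4.5.** Apply Chernoff's bound with parameter $\sqrt{2\ell/n}/\sigma\le1/\sigma$ to each coordinate and each sign. By a union bound, $\xi$ is admissible with probability at least $1-\delta$. The two conditions on $n$ are $a\varepsilon\le\frac12$ and $\lambda\le\kappa_0/(6\rho)$, respectively. Now apply Theorems 4.2 and 4.3. $\square$

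#### 5.2.2 Proof of Theorem 4.4

We construct a well-conditioned matrix whose $L_1$ norm drops substantially when a positive rank-one matrix is added to each block.

The projective space of dimension $j$ over $\mathbb F_8$ has $d$ points. Let $N$ be the symmetric $0/1$ matrix indexed by these points, with $N_{xy}=1$ exactly when $\sum_ix_iy_i=0$. Each hyperplane has $k=(d-1)/8$ points, and any two distinct hyperplanes share the same number $k'$ of points. Thus
$$N\mathbf 1=k\mathbf 1,\qquad N^2=(k-k')I+k'\mathbf 1\mathbf 1^\top.$$
The matrix $W=\frac dkN-\mathbf 1\mathbf 1^\top$ therefore satisfies $W\mathbf 1=0$ and $\|W\|_{\rm op}\le d/\sqrt k\le3\sqrt d$.

Put $\tau=1/(6\sqrt d)$, and let $\theta^\star$ be block diagonal with $q/d$ blocks equal to $I+\tau W$. Its spectrum lies in $[\frac12,\frac32]$. Every entry of each block is nonzero, so $\rho=d$ and $s=qd$.

Let $\Delta^0$ be block diagonal with blocks $\tau\mathbf 1\mathbf 1^\top$. We bound the three contributions of one block to $\Phi(\Delta^0)$.

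- **Loss.** Since $(I+\tau W)\mathbf 1=\mathbf 1$, the loss is $\frac12(\tau d-\log(1+\tau d))\le\tau d/2$.
- **Noise.** By admissibility, the noise contributes at most $\lambda\tau d^2/2$.
- **Penalty.** Each off-diagonal entry with $N_{xy}=0$ moves from $-\tau$ to $0$. There are at most $dk+d\le3d^2/16$ other entries, and each grows in absolute value by at most $\tau$. The penalty therefore contributes at most $-\frac58\lambda\tau d^2$.

Since $\lambda d\ge8$, the sum is at most $-\lambda\tau d^2/16$. Summing over the blocks and using Lemma 5.1,
$$-\tfrac{3\lambda}2\|\hat\Delta_S\|_1\le\Phi(\hat\Delta)\le\Phi(\Delta^0)\le-\lambda\tau s/16.$$
Hence $\|\hat\Delta_S\|_1\ge\tau s/24=s/(144\sqrt d)$.

Here $\kappa_0\ge\frac13$, so (2) applies with $u=\mathrm{sign}(\hat\Delta_S)/(6d)$. As $j\ge6$ implies $\sqrt d\ge432$, we obtain
$$\Lambda(\hat\Delta)\ge\frac s{864\,d^{3/2}}-\frac s{4d^2}\ge\frac s{1728\,d^{3/2}}.\qquad\square$$

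#### 5.2.3 Proof of Theorem 4.6

Put $r=\|\hat\Delta\|_{\mathcal F}$ and take $\gamma=3\alpha$, so that $a\le4\alpha$. By Lemma 5.1, $2\hat\Delta\in\mathcal V$. When $2\alpha r<1$, the moment or cumulant series of [1, Lemma 3.5] at $2\hat\Delta$ is dominated by a convergent geometric series. Summing it gives Bernstein's bound
$$\Lambda(2\hat\Delta)\le\frac{2r^2}{1-2\alpha r}. \tag{6}$$
We first use this to bound the $\chi^2$ divergence
$$\chi^2:=\mathbb E_\star\Big(\frac{dP_{\hat\theta}}{dP_\star}-1\Big)^2=e^{\Lambda(2\hat\Delta)-2\Lambda(\hat\Delta)}-1.$$

Suppose that $\varepsilon\le1/(16\alpha)$. Then $a\varepsilon\le\frac14$, and Theorem 4.2 gives $r\le\frac43\varepsilon\le1/(12\alpha)$. By (6), $\Lambda(2\hat\Delta)\le\frac{12}5r^2$. By Theorem 3.2, $\Lambda(\hat\Delta)\ge\frac37r^2$. Since $r^2\le1/144$,
$$\chi^2\le e^{54r^2/35}-1\le\tfrac{25}{16}r^2\le\tfrac{25}9\varepsilon^2=\frac{25s\lambda^2}{4\kappa^2}.$$

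Suppose instead that $\lambda\|\theta^\star\|_1\le1/(100\alpha^2)$. Lemma 5.1 gives $\Lambda(\hat\Delta)\le3/(200\alpha^2)\le1/a^2$, so (1) gives $r\le1/(4\alpha)$. Part 2 of Theorem 4.2 gives $r\le3\varepsilon$. By (6),
$$\chi^2\le e^{4r^2}-1\le5r^2\le\frac{405s\lambda^2}{4\kappa^2}.$$

In both cases $\theta^\star+2\hat\Delta\in\Theta$, so $\hat\theta$ is an interior point of $\Theta$. Write $\hat\mu$ for the mean of $t$ under $P_{\hat\theta}$. For $i\in\mathrm{supp}\,\hat\theta$, the optimality conditions give
$$|\hat\mu_i-\mu_i^\star|=|\xi_i-\lambda\,\mathrm{sign}\,\hat\theta_i|\ge\lambda/2.$$
Choose any $m$ of these coordinates. Let $v$ equal $\mathrm{sign}(\hat\mu_i-\mu_i^\star)$ on them and zero elsewhere. The Cauchy–Schwarz inequality, used as in the Hammersley–Chapman–Robbins bound, yields
$$\frac{m\lambda}2\le\langle v,\hat\mu-\mu^\star\rangle=\mathbb E_\star\Big[z_v\Big(\frac{dP_{\hat\theta}}{dP_\star}-1\Big)\Big]\le\sqrt{m\,\phi(m)\,\chi^2}.$$
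Thus $m\le4\phi(m)\chi^2/\lambda^2$, and the two bounds on $\chi^2$ give the two claims. $\square$
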